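# Single-Index Bandits with Rough Links and Sparse Indices: Optimality and Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a single-index bandit, the mean reward of each arm is an unknown function of an unknown projection of the context. For a structured class of such problems with rank-monotone responses, Ma and Cai found the minimax regret when the smoothness $\beta$ and the margin parameter $\alpha$ satisfy $\alpha\beta\le1$ or $\alpha=1\le\beta$. Their result for large dimension also needs $\beta\ge1$. We study the same class for all $\alpha\ge0$ and $\beta>0$, and we allow the indices to be $s$-sparse in $\mathbb R^d$.

Let $D=s\log(ed/s)\le n$ and $b=\min\{\beta,1\}$. We construct a batched policy whose regret over $n$ rounds is, up to logarithmic factors, at most
$$
n^{1-\frac{(1+\alpha)\beta}{2\beta+1}}+n\Big(\frac Dn\Big)^{\gamma},\qquad \gamma=\min\Big\{1,\ \max\Big\{\frac{(1+\alpha)b}{2},\ \frac{2+\alpha b}{4}\Big\}\Big\}.
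$$
The policy knows the parameters of the class and is not computationally efficient. For $d\ge3$ and suitable class constants, we prove lower bounds that match up to logarithmic factors for every $\alpha$ when $\beta\ge1$, for $\alpha\beta\le1$ when $1/2\le\beta<1$, and for $\alpha\beta\le1$ and $D\ge\log^7n$ when $\beta<1/2$. This completes the minimax theory for $\beta\ge1$ and identifies two new phases for $\beta<1$.

## 1. Introduction

Nonparametric contextual bandits let a decision maker personalize actions without fixing the form of the rewards, but their regret deteriorates quickly with the dimension of the context [16, 18, 19]. The single-index model is a natural remedy. It keeps a nonparametric link and applies it to one linear score per arm. The basic question is how much regret is caused by not knowing these scores.

The problem is as follows. The vectors $(X_t,Y_t^{(1)},\dots,Y_t^{(K)})$, $t\le n$, are i.i.d., with $X_t\in\mathbb R^d$ and
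$$
g_k(x):=\mathbb E[Y_t^{(k)}\mid X_t=x]=f_k(v_k^\top x).
$$
In round $t$ a policy sees $X_t$, chooses an arm $\pi_t$ using its past observations, and receives only $Y_t^{(\pi_t)}$. With $\Delta_k(x)=\max_lg_l(x)-g_k(x)$, its regret is
$$
\mathsf{Reg}(\pi)=\mathbb E\sum_{t=1}^n\Delta_{\pi_t}(X_t).
$$

Ma and Cai [1] introduced a class of such problems with rank-monotone responses, a nondegenerate design and learnable margin regions. They proved that its minimax regret is, up to logarithmic factors,
$$
\mathcal R_n+n(d/n)^{\frac{1+\alpha}2},\qquad \mathcal R_n:=n^{1-\frac{(1+\alpha)\beta}{2\beta+1}},\tag{1}
$$
provided that $\beta\ge1$ and either $\alpha\beta\le1$ or $\alpha=1$. They left open the range $1/\beta<\alpha<1$, the range $\alpha>1$, and sparse indices. For $\beta<1$ their upper bound assumes $d\lesssim n^{(2\beta-1)/(2\beta+1)}$, which excludes every dimension once $\beta<1/2$.

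### 1.1. Main contribution

We work in the class of [1] with $s$-sparse indices, $2\le s\le d$. The choice $s=d$ gives their problem. Throughout,
$$
D=s\log(ed/s)\le n,\qquad b=\beta\wedge1,\qquad
\gamma=\begin{cases}(2+\alpha b)/4,&(2+\alpha)b<2,\\ (1+\alpha)b/2,&(1+\alpha)b<2\le(2+\alpha)b,\\ 1,&2\le(1+\alpha)b.\end{cases}\tag{2}
$$
This is the exponent in the abstract. We obtain three results.

- *An upper bound for all parameters.* For every $\alpha\ge0$ and $\beta>0$, a batched policy has regret $\widetilde O(\mathcal R_n+n(D/n)^\gamma)$ (Theorem 5.1). When $(2+\alpha)\beta<2$, it keeps learning past the accuracy that index plug-in can guarantee. To do so it accepts errors on a small set of contexts and controls how that set spreads.

- *The minimax regret for all $\beta\ge1$.* For $d\ge3$, the upper bound is tight up to logarithmic factors for every $\alpha\ge0$ and every sparsity level (Theorem 5.2). This closes both open ranges of $\alpha$. For $\alpha\le1$ it also proves the sparse rate conjectured in [1, Section 9].

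- *Two new phases for $\beta<1$.* The upper bound is also tight when $\alpha\beta\le1$ and $d\ge3$, provided that $\beta\ge1/2$ or $D\ge\log^7n$ (Theorem 5.3 and Corollary 6.1). Hence (1) does not extend to rough links. For example, when $\alpha=1$, $\beta=1/2$ and $s=d$, the minimax regret is $n^{1/2}+n^{3/8}d^{5/8}$ up to logarithmic factors, whereas (1) would give $n^{1/2}+d$.

The lower bounds hold for suitable constants of the class, which do not depend on $n$, $d$ or $s$. As in [1], the hard instances are rank-monotone, but their mean links need not be monotone. Our policy uses the horizon and the parameters of the class, and it searches over a net of directions. Section 7 lists the cases with $\beta<1$ in which the bounds do not meet.

### 1.2. Related literature

The closest work is [1], and Table 1 compares the results. We take from it the model, the combination of maximum rank correlation [15, 20] with local polynomials, and the use of two elimination thresholds. The device of changing mean rewards without changing their concordance is also theirs.

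| Smoothness | Ma and Cai [1] | This paper ($d\ge3$, any sparsity, $D\le n$) |
|---|---|---|
| $\beta\ge1$ | $\alpha\beta\le1$ or $\alpha=1$ | all $\alpha\ge0$ |
| $1/2\le\beta<1$ | $\alpha\beta\le1$ and $d\lesssim n^{\frac{2\beta-1}{2\beta+1}}$ | $\alpha\beta\le1$ |
| $\beta<1/2$ | none | $\alpha\beta\le1$ and $D\ge\log^7n$; or $\alpha\beta\le\frac2{3-2\beta}$ |

*Table 1. Main ranges in which upper and lower bounds match up to logarithmic factors.*

Later work on index bandits treats non-monotone Lipschitz links [7], inference under adaptive sampling [2], a shared monotone link [3], low-rank indices [17], and shape-constrained multi-index rewards [8]. To our knowledge, none of it determines the rates above.

Several other ideas enter the proofs. Fitting local polynomials along a net of directions and combining them on fresh data is due to Gaïffas and Lecué [13]. Selection by pairwise tests is classical [5, 6], and rank estimators in growing dimension were studied in [11]. The bump construction for the nonparametric lower bound follows [4, 19], and margin-dependent lower bounds for linear rewards go back to [14].

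Our lower bound for rough links combines two known effects. One is the trade-off between exploring an inferior arm and missing a rare region where it is best [12]. The other is that biased Gaussian halfspaces remain hard to learn under selective sampling, which Diakonikolas, Kane and Ma [9] proved for noiseless pool-based active learning. We give a direct argument for noisy bandit feedback and sparse directions.

### 1.3. Organization

Section 2 states the model. Section 3 develops the regression tools, and Section 4 presents the policy. Section 5 gives the regret bounds, Section 6 describes the phases, and Section 7 discusses open problems. The proofs for Sections 3 and 5 are in Appendix A.

### 1.4. Notation

We write $\ell=\log n$ and $H=D\ell$, and $\lfloor\beta\rfloor$ is the largest integer strictly below $\beta$. The $j$-th coordinate of $X$ is $X_{[j]}$, and $\widetilde X$ collects all coordinates but the first. The law of $X$ is $P_X$, its support is $\mathcal X$, and $v\circ A=\{v^\top x:x\in A\}$. The constants $c,C>0$ may change between lines. They depend on $K,\alpha,\beta$ and the constants of Section 2, but never on $n,d,s$. We assume that $n$ exceeds such a constant. The symbol $\widetilde O$ hides powers of $\ell$.

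## 2. Bandits with Sparse Single-Index Rewards

The number of arms $K\ge2$ is fixed. For a constant $R\ge2$, the indices belong to
$$
\mathcal V=\{v\in\mathbb R^d:\ v_{[1]}=1,\ \|v\|_2\le R,\ \|v\|_0\le s\}.
$$
The class $\mathcal H(\beta,L)$ consists of the functions $f:\mathbb R\to[0,1]$ for which $f^{(\lfloor\beta\rfloor)}$ is $(\beta-\lfloor\beta\rfloor)$-Hölder with constant $L$. When $\beta\ge1$, they must also be $L$-Lipschitz.

A set $A\subseteq\mathbb R$ is *$(c_0,r_0,r_1)$-regular* if $\mathsf{Leb}(A\cap[u-r,u+r])\ge2c_0r$ for all $u\in A$ and $r_1<r\le r_0$. Put $\mathcal Q_k(\delta)=\{x\in\mathcal X:\Delta_k(x)\le\delta\}$ and $\mathcal Q_k=\mathcal Q_k(0)$.

The following conditions restate Assumptions 2.1, 3.2, 3.3, 4.1, 4.2 and 7.1 of [1]. They are imposed for every arm $k$.

**Assumption 2.1** (Response). The law of $Y^{(k)}$ given $X$ depends only on $v_k^\top X$, and $f_k\in\mathcal H(\beta,L)$. The residual $Y^{(k)}-g_k(X)$ is conditionally sub-Gaussian with a bounded constant. For independent responses $Y,Y'$ of arm $k$ at index values $u,u'$, the concordance $\psi_k(u,u')=\frac12\mathbb E\,\mathrm{sgn}(Y-Y')$ is nonnegative when $u\ge u'$.

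**Assumption 2.2** (Design). We have $\|a^\top X\|_{\psi_2}\le C_\psi$ for all unit vectors $a$. Given $\widetilde X$, the variable $X_{[1]}$ has a density bounded by $C_\mu$. The set $v_k\circ\mathcal X$ is $(c_0,r_0,0)$-regular, and on it the density of $v_k^\top X$ lies in $[\underline\mu,\overline\mu]$.

**Assumption 2.3** (Nondegeneracy). We have $\psi_k(u,u')\ge c_{\mathsf f}(u-u')$ for $u,u'\in v_k\circ\mathcal X$ with $0\le u-u'\le r_{\mathsf f}$. Under both $P_X$ and $P_X(\cdot\mid\mathcal Q_k)$:

1. $\mathrm{Cov}(\widetilde X)\succeq c_{\mathsf X}I$;
2. on some fixed interval of length $c_I$ in $v_k\circ\mathcal X$, the conditional density of $v_k^\top X$ given $\widetilde X$ is almost surely at least $\underline\mu_1$.

**Assumption 2.4** (Optimal and margin regions). We have $\mathbb P(X\in\mathcal Q_k\mid\widetilde X,Y^{(k)})\ge\underline p$. For $n^{-\beta/(2\beta+1)}\le\delta\le\delta_1$, the set $v_k\circ\mathcal Q_k(\delta)$ is $(c_0,c_{\mathsf m}\delta^{1/\beta},c_{\mathsf m}n^{-1/(2\beta+1)})$-regular. On this set, the density of $v_k^\top X$ given $X\in\mathcal Q_k(\delta)$ is at least $\underline\mu_{\mathsf m}$.

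**Assumption 2.5** (Margin). For $0<\delta\le\delta_0$, we have $\mathbb P(0<\Delta_k(X)\le\delta\text{ for some }k)\le C_\alpha\delta^\alpha$.

**Definition 2.6** (Distribution class). Let $\mathcal P$ be the class of instances that satisfy Assumptions 2.1–2.5 with given positive constants and have indices in $\mathcal V$. Its minimax regret is $\mathsf{Reg}^*=\inf_\pi\sup_{\mathcal P}\mathsf{Reg}(\pi)$.

For $s=d$ this is the class $\mathcal P_0^{(d)}$ of [1], and it contains their bounded-design class. Their class $\mathcal P^{(d)}$ also permits a change of $n^{-2}$ in total variation to $P_X$. That alters any regret by at most one, so our results apply to it too.

## 3. A Non-Asymptotic Theory for Regression with Gaps in the Sample

Our policy sometimes discards a good arm by mistake, so we need regression guarantees that survive the loss of part of the sample.

Fix an arm $k$, and write $v_0,f,g$ for $v_k,f_k,g_k$. For a function $w:\mathbb R^d\to[0,1]$, a *$w$-sample* consists of i.i.d. triples $(X_i,B_i,B_iY_i)$, $i\le2N$, where $N\le n$. Here $(X_i,Y_i)$ is a copy of $(X,Y^{(k)})$, and $B_i\in\{0,1\}$ satisfies $\mathbb P(B_i=1\mid X_i,Y_i)=w(X_i)$. Put $P_w(A)=\mathbb E[w(X)\mathbb I\{X\in A\}]$.

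Fix an $n^{-2}$-net $\mathcal N\subseteq\mathcal V$. Counting supports and using a volume bound, we can take $\log|\mathcal N|\le CH$.

### 3.1. Maximum rank correlation on a depleted sample

Let $\widehat v$ maximize over $\mathcal N$ the two-sample rank correlation
$$
\Gamma_N(v)=\frac1{N^2}\sum_{i\le N<i'\le2N}B_iB_{i'}\,\mathrm{sgn}(Y_i-Y_{i'})\,\mathbb I\{v^\top X_i>v^\top X_{i'}\}.\tag{3}
$$

**Proposition 3.1** (Index error). *There are constants $m_*,C_0>0$ with the following property. If $w\ge1/K$ on $\mathcal Q_k\setminus E$ for some set $E$ with $P_X(E)\le m_*$, then $\|\widehat v-v_0\|_2\le C_0\sqrt{H/N}$ with probability at least $1-n^{-4}$.*

### 3.2. Local polynomials that may abstain

Fix an accuracy $\epsilon\in(0,1]$, and set $h=c_h\epsilon^{1/\beta}$ and $\phi(z)=(1,z,\dots,z^{\lfloor\beta\rfloor})^\top$. For $v\in\mathcal V$ and a context $x$, put
$$
z_i=v^\top(X_i-x)/h,\qquad \mathcal I=\{i\le N:B_i=1,\ |z_i|\le2\},\qquad \Sigma=\sum_{i\in\mathcal I}\phi(z_i)\phi(z_i)^\top .
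$$
If $|\mathcal I|\le8C_\mu Nh$ and $\Sigma\succeq c_\Sigma Nh\,I$, define
$$
\widehat g_v(x)=\phi(0)^\top\Sigma^{-1}\sum_{i\in\mathcal I}\phi(z_i)Y_i.\tag{4}
$$
Otherwise we say that $\widehat g_v$ *abstains* at $x$, and we give it the value zero there.

Let $c_1=2c_0\min\{\underline\mu,\underline p\,\underline\mu_{\mathsf m}\}$ and $\mathcal W_x=\{x':|v_0^\top(x'-x)|\le h\}$. The *uncovered set* is
$$
\mathcal U=\{x:\ P_w(\mathcal W_x)<c_1h/(2K)\}.
$$

**Proposition 3.2** (Index plug-in). *There are constants $c_\Sigma,c_v>0$, $0<c_h\le r_0\wedge c_{\mathsf m}$ and $C_1\ge1$ with the following property. Suppose that $N\ge C_1\epsilon^{-2-1/\beta}\ell$, and that $v\in\mathcal V$ is fixed with $\|v-v_0\|_2\le c_v\epsilon^{1/b}/\sqrt\ell$. With probability at least $1-n^{-5}$, there is a set $F$ with $P_X(F)\le n^{-6}$ such that, outside $F$,*

1. *$\widehat g_v$ abstains only on $\mathcal U$;*
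2. *$|\widehat g_v-g|\le\epsilon/8$ wherever $\widehat g_v$ does not abstain.*

### 3.3. Selecting a direction by pairwise tests

Propositions 3.1 and 3.2 reach an accuracy of about $(D/N)^{b/2}$ at best. To go further, we use the second half of the sample to choose among the fits $\widehat g_v$, $v\in\mathcal N$.

Let $\mathcal D$ be a known target region on which $w\ge1/K$, and let $\mathcal J=\{i>N:B_i=1,\ X_i\in\mathcal D\}$. Define $\sigma_{vv'}(x)=\mathrm{sgn}(\widehat g_{v'}(x)-\widehat g_v(x))$ if neither fit abstains at $x$ and the two differ there by more than $3\epsilon/4$. Otherwise put $\sigma_{vv'}(x)=0$. Let $\check v\in\mathcal N$ minimize
$$
\Psi(v)=\epsilon\,\#\{i\in\mathcal J:\widehat g_v\text{ abstains at }X_i\}+\max_{v'\in\mathcal N}\sum_{i\in\mathcal J}\Big[(Y_i-\widehat g_v(X_i))\sigma_{vv'}(X_i)-\frac\epsilon4|\sigma_{vv'}(X_i)|\Big].\tag{5}
$$
For a fit $\widehat g$, let $\mathrm{Err}(\widehat g)$ be the set of $x\in\mathcal D$ at which it abstains or $|\widehat g(x)-g(x)|>\epsilon$.

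**Theorem 3.3** (Selection error). *If $N\ge C_1\epsilon^{-2-1/\beta}\ell$, then with probability at least $1-n^{-4}$,*
$$
P_X\big(\mathrm{Err}(\widehat g_{\check v})\big)\le17K\,P_X(\mathcal D\cap\mathcal U)+C_2\frac{H}{N\epsilon^2}.
$$

Two features of this bound matter below. The last term involves the complexity of the index but not that of the link. Also, the coefficient $17K$ does not grow as $\epsilon\to0$, which is the purpose of abstention.

## 4. Single-Index Bandits with Online Selection

The policy runs in blocks of lengths $T=2^mT_0$, $m\ge0$, where $T_0=4\lceil H\ell\rceil$. It stops at time $n$. Each block after the first restarts arm elimination and inherits only the index estimates.

Let $\Lambda=\max\{172K^2,5/\delta_1\}$ and $\epsilon_j=\Lambda^{-j}$. For a block of length $T$, put
$$
\bar\epsilon=\Big(\frac{C_0}{c_v}\sqrt{\frac{8H\ell}T}\Big)^{b},\qquad
N_j=\Big\lceil C_{\mathcal T}\max\Big\{\epsilon_j^{-2-1/\beta}\ell,\ \ \mathbb I\{\epsilon_j<\bar\epsilon\}\sqrt{TH}\,\epsilon_j^{-1-\alpha/2}\Big\}\Big\rceil,\tag{6}
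$$
where $C_{\mathcal T}\ge C_1$ is a large constant. Let $J\ge0$ be the largest integer with $\sum_{j=1}^J2N_j\le T/2$.

> **Algorithm 1. Batched elimination with index selection**
>
> In the first block, sample all arms uniformly and then perform Step 4. In each later block:
>
> 1. Set $\mathcal A_0(x)=\mathcal K_0(x)=\{1,\dots,K\}$.
> 2. For epochs $j=1,\dots,J$:
>    - For $2N_j$ rounds, draw $\pi_t$ uniformly from $\mathcal K_{j-1}(X_t)$.
>    - For each arm $k$, fit $\widehat g_{k,j}$ from these rounds with accuracy $\epsilon_j$ and target region $\mathcal D=\{x:k\in\mathcal A_{j-1}(x)\}$. If $\epsilon_j\ge\bar\epsilon$, use (4) with $v=\widehat v_k$. Otherwise use (4) with the direction selected by (5).
>    - With $\widehat\Delta_k(x)=\max_{l\in\mathcal A_{j-1}(x)}\widehat g_{l,j}(x)-\widehat g_{k,j}(x)$, set
>    $$\mathcal A_j(x)=\{k\in\mathcal A_{j-1}(x):\widehat\Delta_k(x)\le3\epsilon_j\},\qquad \mathcal K_j(x)=\{k\in\mathcal A_{j-1}(x):\widehat\Delta_k(x)\le7\epsilon_j\}.$$
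> 3. For the rest of the block, draw $\pi_t$ uniformly from $\mathcal K_J(X_t)$.
> 4. For each arm, compute a new $\widehat v_k$ by (3) from the last $T/2$ rounds.

We call epoch $j$ a *plug-in epoch* if $\epsilon_j\ge\bar\epsilon$ and a *selection epoch* otherwise. An arm is sampled where it belongs to $\mathcal K_j$, but it has to be estimated only where it belongs to the smaller set $\mathcal A_j$. This plays the role of the pre-selection step in [1].

The second term in $N_j$ balances two costs. Exploration in epoch $j$ costs about $N_j\epsilon_j^{1+\alpha}$. The errors allowed by Theorem 3.3 cost about $TH/(N_j\epsilon_j)$ over the rest of the block.

## 5. Optimal Rates for the Regret

### 5.1. Regret upper bound

**Theorem 5.1** (Upper bound). *For all $\alpha\ge0$, $\beta>0$ and $2\le s\le d$ with $D\le n$, Algorithm 1 satisfies*
$$
\sup_{\mathcal P}\mathsf{Reg}(\widehat\pi)\le C(\log n)^4\Big[n^{1-\frac{(1+\alpha)\beta}{2\beta+1}}+n\Big(\frac Dn\Big)^\gamma\Big].
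$$

The main difficulty is feedback. A wrong elimination removes data from later epochs, and missing data cause further wrong eliminations. A covering argument shows that this multiplies the mass of the affected contexts by at most $86K^2$ per epoch. The cost of a newly affected context falls by the larger factor $\Lambda$, so the total cost stays under control.

*Remark 1.* If $(2+\alpha)b\ge2$, and in particular if $\beta\ge1$, one may set $N_j=\infty$ whenever $\epsilon_j<\bar\epsilon$. The same bound holds, and the policy then does not use $\alpha$.

### 5.2. Regret lower bounds

For each $(\alpha,\beta,L)$ there is a choice of the other constants of $\mathcal P$, free of $n,d,s$, for which the next two theorems hold. They then hold for every less restrictive choice. We fix such constants from now on.

**Theorem 5.2** (Lower bounds for all links). *Let $\alpha\ge0$, $\beta>0$, $2\le s\le d$ and $D\le n$.*

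*(a) We have $\mathsf{Reg}^*\ge c\,n^{1-\frac{(1+\alpha)\beta}{2\beta+1}}$, even for contexts with bounded coordinates.*

*(b) If $d\ge3$, then $\mathsf{Reg}^*\ge c\,n(D/n)^{\frac{1+\alpha}2\wedge1}$. In particular, $\mathsf{Reg}^*\ge cD$.*

Thus the upper bound $\widetilde O(\mathcal R_n+d)$ of [1, Theorem 5.1] is tight wherever it applies. No relation between $\alpha$ and $\beta$ is needed because our two arms have different indices. Each index has a well-behaved density, while the contexts on which the arms nearly tie form a set that can be as small as we wish.

**Theorem 5.3** (Lower bound for rough links). *Let $\beta<1$, $2\le s\le d$ and $D\le n$. Put $D_*=D$ if $\alpha\beta\le1$, and $D_*=\log d$ otherwise. If $D_*\ge\log^7n$, then*
$$
\mathsf{Reg}^*\ge c(\log n)^{-C}\,n(D_*/n)^{\gamma}.
$$

In the hard instances, the link of one arm has bumps just beyond the reach of most contexts. A small change of the index carries a rare, unknown halfspace of contexts onto the bumps. The policy must either search for that halfspace by pulling an arm that is usually worse, or forgo the reward that it offers.

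## 6. Phase Transitions in Increasing Dimensions

**Corollary 6.1** (Minimax regret). *Let $d\ge3$, $2\le s\le d$ and $D\le n$. Up to a power of $\log n$,*
$$
\mathsf{Reg}^*\asymp n^{1-\frac{(1+\alpha)\beta}{2\beta+1}}+n(D/n)^\gamma
$$
*in each of the following cases:*

1. *$\beta\ge1$, or $(1+\alpha)\beta\ge2$;*
2. *$\beta<1$, $\alpha\beta\le1$ and $D\ge\log^7n$;*
3. *$\beta<1$ and $\alpha\beta\le1\wedge\frac2{3-2\beta}$, which for $\beta\ge1/2$ just means $\alpha\beta\le1$;*
4. *$s$ is bounded and $\log d\ge\log^7n$, with $\alpha$ and $\beta$ arbitrary.*

*Proof.* The upper bound is Theorem 5.1, and Theorem 5.2(a) supplies the first term of the lower bound. In case 1 we have $\gamma=\frac{1+\alpha}2\wedge1$, so Theorem 5.2(b) supplies the second. Case 2, and case 4 with $\beta<1$, follow from Theorem 5.3 because $D_*\asymp D$.

In case 3 it remains to treat $D<\log^7n$. The condition $\alpha\beta(3-2\beta)\le2$ gives $\gamma\ge\frac{2+\alpha\beta}4\ge\frac{(1+\alpha)\beta}{2\beta+1}$. Hence the second term is at most $\mathcal R_n\log^7n$. ∎

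The exponent has a simple interpretation. Ranks locate each index to within about $\sqrt{D/n}$, which leaves an uncertainty $\bar\epsilon\approx(D/n)^{b/2}$ in the rewards. The best arm is then in doubt in about $n'=n\bar\epsilon^{\,\alpha}$ rounds. Conceding these rounds costs $n'\bar\epsilon$. Treating them as a new bandit problem with about $e^D$ hypotheses costs $\sqrt{n'D}$. The term $n(D/n)^\gamma$ is the smaller of these two costs, plus a start-up cost $D$.

For $\beta<1$ and $\alpha\beta\le1$, the two terms of the rate cross at $D=n^\tau$, where
$$
\tau=\frac{2\beta-1}{2\beta+1}\ \text{ if }(2+\alpha)\beta\ge2,\qquad\qquad \tau=\frac{2-\alpha\beta(3-2\beta)}{(2\beta+1)(2+\alpha\beta)}\ \text{ if }(2+\alpha)\beta<2 .
$$
In the first range, the dimension condition of [1, Theorem 5.1] is therefore sharp. In the second range, the true threshold is polynomially larger.

When $\tau<0$, the one-dimensional rate already fails in polylogarithmic dimension. For $\beta=1/4$, $\alpha=4$ and $s=d=\lceil\log^7n\rceil$, the minimax regret is $n^{1/4}$ up to logarithmic factors, while $\mathcal R_n=n^{1/6}$.

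## 7. Discussion

*Open problems.*

(i) *Rough links with a strong margin.* For $\beta<1$ and $1<\alpha\beta<2-\beta$, our bounds match when $\mathcal R_n$ dominates and in case 4 of Corollary 6.1. We do not know the rate for general $(s,d)$.

(ii) *Very rough links in low dimension.* The case $\beta<1/2$, $\frac2{3-2\beta}<\alpha\beta\le1$ and $D<\log^7n$ is also not settled.

(iii) *Computation and adaptation.* We have not optimized the logarithmic factors, obtained a polynomial-time policy, or studied adaptation to $\beta$ and $s$. When $(2+\alpha)\beta<2$, the policy also needs to know $\alpha$.

## Appendix A. Proofs

We use only standard concentration and information inequalities, for which see [10, 21].

### A.1. Proof of Proposition 3.1

Write $\theta=v-v_0$, $U=v_0^\top X$ and $\Gamma=\mathbb E\Gamma_N$, and let primes denote an independent copy. Since $\theta_{[1]}=0$, the variable $\theta^\top X$ is a function of $\widetilde X$.

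*Curvature.* We have
$$
\Gamma(v_0)-\Gamma(v)=2\,\mathbb E\Big[w(X)w(X')\psi_k(U,U')\big(\mathbb I\{U>U'\}-\mathbb I\{U-U'>\theta^\top(X'-X)\}\big)\Big].\tag{7}
$$
The integrand is nonnegative by Assumption 2.1.

Let $\nu$ be the law of $\widetilde X$ given $\mathcal Q_k$, and let $I^\circ$ be the corresponding interval in Assumption 2.3. Let $\lambda$ be the measure $\mathsf{Leb}|_{I^\circ}\otimes\nu$ in the coordinates $(v_0^\top x,\widetilde x)$. Then $P_X(\cdot\cap\mathcal Q_k)\ge\underline p\,\underline\mu_1\lambda$.

Suppose that $\theta\ne0$. Under $\nu\otimes\nu$, the variable $\theta^\top(X'-X)/\|\theta\|_2$ is symmetric, has second moment at least $2c_{\mathsf X}$, and has bounded fourth moment. By the Paley–Zygmund inequality, it exceeds a constant $c_2>0$ with probability at least $c_3>0$.

Since $\|\theta\|_2\le2R$, we can take $a=c\|\theta\|_2$ with $3a\le\min\{r_{\mathsf f},c_I,c_2\|\theta\|_2\}$. Choose at least $c_I/(6a)$ disjoint subintervals of $I^\circ$ of length $3a$. Let $A$ be the set of pairs $(x,x')$ such that:

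- $\theta^\top(x'-x)\ge c_2\|\theta\|_2$;
- $v_0^\top x$ lies in the last third, and $v_0^\top x'$ in the first third, of a common subinterval.

Then $\lambda^{\otimes2}(A)\ge c_3c_Ia/6$, and every section of $A$ has $\lambda$-measure at most $a$. Deleting the pairs with a point in $E$ therefore removes at most $2a\lambda(E)\le2am_*/(\underline p\,\underline\mu_1)$. For small $m_*$, a measure of at least $ca$ remains. On the remaining pairs, the integrand of (7) is at least $c_{\mathsf f}a/K^2$. Hence
$$
\Gamma(v_0)-\Gamma(v)\ge c\|\theta\|_2^2.\tag{8}
$$

*Fluctuation.* The difference $\Gamma_N(v)-\Gamma_N(v_0)$ is a two-sample $U$-statistic. Its kernel is bounded in absolute value by $\mathbb I\{|U-U'|\le|\theta^\top(X-X')|\}$. Given $X$ and $\widetilde X'$, this event has probability at most $2C_\mu|\theta^\top(X-X')|$. It follows that $|\Gamma(v)-\Gamma(v_0)|\le C\|\theta\|_2$, and that both first-order Hoeffding projections have $\psi_2$-norm at most $C\|\theta\|_2$.

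For $q\ge2$, the Marcinkiewicz–Zygmund inequality bounds the $L_q$-norm of a sum of $N$ i.i.d. centered variables by $C\sqrt{qN}$ times that of one summand. Apply it once to each projection. Apply it twice, conditionally, to the bounded degenerate remainder. This gives
$$
\big\|(\Gamma_N-\Gamma)(v)-(\Gamma_N-\Gamma)(v_0)\big\|_{L_q}\le C\big(\|\theta\|_2\sqrt{q/N}+q/N\big).
$$
Take $q=\log|\mathcal N|+4\ell\le CH$. By Markov's inequality and a union bound, with probability at least $1-n^{-4}$ the deviation is at most $e$ times this bound for all $v\in\mathcal N$.

Compare $\widehat v$ with a point of $\mathcal N$ within $n^{-2}$ of $v_0$. By (8),
$$
c\|\widehat v-v_0\|_2^2\le C\big(\|\widehat v-v_0\|_2\sqrt{H/N}+H/N\big),
$$
which proves the claim. ∎

### A.2. Proof of Proposition 3.2

Let $\theta=v-v_0$ and $r=C\|\theta\|_2\sqrt\ell$, so that $\mathbb P(|\theta^\top X|>r)\le n^{-13}$. We have $r\le Cc_v\epsilon^{1/b}$, which is at most $h/2$ when $c_v$ is small relative to $c_h$. Fix $x$ with $|\theta^\top x|\le r$.

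*Abstention.* Suppose that $x\notin\mathcal U$. Under $P_w$, the variable $z=v^\top(X-x)/h$ has density at most $C_\mu h$. Its mass on $[-2,2]$ is at least $c_1h/(2K)-n^{-13}\ge c_1h/(4K)$, because $h\ge c_h/n$.

By Remez's inequality there is $\eta>0$, independent of $c_h$, such that every unit vector $a$ satisfies
$$
\mathsf{Leb}\{z\in[-2,2]:|a^\top\phi(z)|\le\eta\}\le c_1/(8KC_\mu).
$$
Thus $\mathbb E\Sigma\succeq2c_\Sigma Nh\,I$ with $c_\Sigma=\eta^2c_1/(16K)$. Also $\mathbb E|\mathcal I|\le4C_\mu Nh$ and $Nh\ge C_1c_h\ell$. Apply Bernstein's inequality to $|\mathcal I|$ and to the entries of $\Sigma$. For large $C_1$, the fit abstains at $x$ with probability at most $n^{-12}$.

*Accuracy.* Now let $x$ be covered or not. If the fit does not abstain, then $\widehat g_v(x)=\sum_{i\in\mathcal I}a_iY_i$ with $\sum|a_i|\le C$ and $\sum a_i^2\le C/(Nh)$. The weights depend only on $(X_i,B_i)_{i\le N}$, and they reproduce polynomials of degree $\lfloor\beta\rfloor$.

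Except with probability $n^{-12}$, all $i\le N$ satisfy $|\theta^\top X_i|\le r$. Since $f$ is $b$-Hölder, replacing $v_0$ by $v$ changes its values at $x$ and at the $X_i$ by at most $Lr^b$. A Taylor expansion at $v^\top x$ and the sub-Gaussian tail bound then give, except with a further probability $n^{-12}$,
$$
|\widehat g_v(x)-g(x)|\le C\Big(h^\beta+r^b+\sqrt{\ell/(Nh)}\Big)\le C\big(c_h^\beta+c_v^b+(C_1c_h)^{-1/2}\big)\epsilon.
$$
Choosing $c_h$, then $c_v$, then $C_1$ makes this at most $\epsilon/8$.

Let $F$ be the set of $x$ at which either conclusion fails. By Fubini's theorem, $\mathbb EP_X(F)\le4n^{-12}$. Markov's inequality finishes the proof. ∎

### A.3. Proof of Theorem 3.3

Let $v^*\in\mathcal N$ be within $n^{-2}$ of $v_0$. Since $\epsilon^{1/b}\ge1/n$, Proposition 3.2 applies to $v^*$. Condition on a first half of the sample for which its conclusion holds. Define
$$
F_v=\{x\in\mathcal D:\widehat g_v\text{ abstains at }x\text{ or }\sigma_{vv^*}(x)\ne0\},\qquad n_v=\#\{i\in\mathcal J:X_i\in F_v\}.
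$$
Then $F_{v^*}$ is the abstention set of $\widehat g_{v^*}$ in $\mathcal D$, so $F_{v^*}\subseteq(\mathcal D\cap\mathcal U)\cup F$.

Put $\xi_i=Y_i-g(X_i)$. With probability at least $1-3n^{-5}$, no $X_i$ with $i>N$ lies in $F$, and all $v,v'\in\mathcal N$ satisfy
$$
\Big|\sum_{i\in\mathcal J}\xi_i\sigma_{vv'}(X_i)\Big|\le\frac\epsilon8\sum_{i\in\mathcal J}|\sigma_{vv'}(X_i)|+\frac{CH}\epsilon,\tag{9}
$$
$$
\tfrac12NP_w(F_v)-CH\le n_v\le2NP_w(F_v)+CH.\tag{10}
$$
Here (9) is the sub-Gaussian tail bound given the $(X_i,B_i)$, and (10) is Bernstein's inequality, each with a union bound over the net.

At the sample points where $\widehat g_{v^*}$ does not abstain, it is within $\epsilon/8$ of $g$. So (9) gives $\Psi(v^*)\le\epsilon n_{v^*}+CH/\epsilon$.

At a sample point with $\sigma_{vv^*}\ne0$, we have $(g-\widehat g_v)\sigma_{vv^*}\ge5\epsilon/8$. Taking $v'=v^*$ in (5) and using (9) gives $\Psi(v)\ge\epsilon n_v/4-CH/\epsilon$ for every $v$.

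Hence $n_{\check v}\le4n_{v^*}+CH/\epsilon^2$, and by (10),
$$
P_w(F_{\check v})\le16P_w(F_{v^*})+CH/(N\epsilon^2).
$$
Finally, $\mathrm{Err}(\widehat g_{\check v})\subseteq F_{\check v}\cup F_{v^*}\cup F$, and $P_w\le P_X\le KP_w$ on $\mathcal D$. The claim follows. ∎

### A.4. Proof of Theorem 5.1

Consider a block after the first, so that $H\ell\le T\le2n$. If the horizon cuts it short, we analyze it as if it were completed. Assume inductively that
$$
\|\widehat v_k-v_k\|_2\le C_0\sqrt{8H/T}\quad\text{for all }k.\tag{11}
$$
For the second block, this follows from Proposition 3.1 with $w=1/K$.

Given the past, the data of arm $k$ in epoch $j$ form a $w$-sample with $w(x)=\mathbb I\{k\in\mathcal K_{j-1}(x)\}/|\mathcal K_{j-1}(x)|$. For every $x$, the sets $\mathcal K_j(x)\subseteq\mathcal A_{j-1}(x)\subseteq\mathcal K_{j-1}(x)$ are nonempty and nested. In particular, $w\ge1/K$ on the target region. By (6) and (11), Proposition 3.2 applies in plug-in epochs, and Theorem 3.3 applies in selection epochs.

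We have $J\le C\ell$, and there are at most $C\ell$ blocks. So the results of Section 3 are used at most $C\ell^2$ times, each with conditional failure probability at most $n^{-4}$. The rounds after a first failure contribute at most one to the regret. It suffices to bound the conditional regret of each round when no failure has yet occurred.

**Step 1: correct eliminations.** Let $E_0=\emptyset$, $E_j=E_{j-1}\cup\bigcup_k\mathrm{Err}(\widehat g_{k,j})$ and $m_j=P_X(E_j)$. We claim that for $x\in\mathcal X\setminus E_j$,
$$
\{k:\Delta_k(x)\le\epsilon_j\}\subseteq\mathcal A_j(x)\subseteq\{k:\Delta_k(x)\le5\epsilon_j\}\subseteq\mathcal K_j(x)\subseteq\{k:\Delta_k(x)\le9\epsilon_j\}.\tag{12}
$$
This is trivial for $j=0$. If it holds for $j-1$, then $\mathcal A_{j-1}(x)$ contains every arm with gap at most $5\epsilon_j\le\epsilon_{j-1}$, including an optimal one. Hence $|\widehat\Delta_k(x)-\Delta_k(x)|\le2\epsilon_j$ for all $k\in\mathcal A_{j-1}(x)$, and (12) follows.

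**Step 2: the uncovered set.** Fix an epoch $j\le J$ and an arm $k$, and put $\mathcal Q=\mathcal Q_k(5\epsilon_{j-1})$. We first check that
$$
P_X(\mathcal W_x\cap\mathcal Q)\ge c_1h\quad\text{for all }x\in\mathcal Q.\tag{13}
$$
For $j=1$ we have $\mathcal Q=\mathcal X$ and $h\le r_0$, so Assumption 2.2 applies. For $j\ge2$, put $\delta=5\epsilon_{j-1}\le\delta_1$. Since $N_j\le n$, we have $\epsilon_j^{1/\beta}\ge(C_{\mathcal T}/n)^{1/(2\beta+1)}$. For large $C_{\mathcal T}$, this gives $\delta\ge n^{-\beta/(2\beta+1)}$ and $c_{\mathsf m}n^{-1/(2\beta+1)}<h\le c_{\mathsf m}\delta^{1/\beta}$. Assumption 2.4 then yields (13).

By (12), $w\ge1/K$ on $\mathcal Q\setminus E_{j-1}$. For $x\in\mathcal Q\cap\mathcal U$, it follows that $P_X(\mathcal W_x\cap\mathcal Q\setminus E_{j-1})<c_1h/2$. With (13), we obtain
$$
P_X(\mathcal W_x\cap\mathcal Q)\le2P_X(\mathcal W_x\cap E_{j-1}).
$$
Choose a maximal family of points of $\mathcal Q\cap\mathcal U$ whose index values are more than $h$ apart. Their windows $\mathcal W_x$ cover $\mathcal Q\cap\mathcal U$, and no point lies in more than two of them. Summing gives $P_X(\mathcal Q\cap\mathcal U)\le4m_{j-1}$.

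By (12), $\mathcal D\cap\mathcal X\subseteq\mathcal Q\cup E_{j-1}$. Therefore $P_X(\mathcal D\cap\mathcal U)\le5m_{j-1}$.

**Step 3: contraction.** Sum the error bounds over the arms. Step 2 gives $m_j\le86K^2m_{j-1}+\eta_j$, where $\eta_j=Kn^{-6}$ in a plug-in epoch and $\eta_j=KC_2H/(N_j\epsilon_j^2)$ in a selection epoch. By the choice of $\Lambda$,
$$
\epsilon_jm_j\le\tfrac12\epsilon_{j-1}m_{j-1}+\epsilon_j\eta_j,\qquad\text{so}\qquad\epsilon_jm_j\le2\max_{i\le j}\epsilon_i\eta_i.\tag{14}
$$
In a selection epoch $i\le J$, the definition (6) and the inequality $N_i\le T$ give
$$
\epsilon_i\eta_i\le\frac{KC_2}{C_{\mathcal T}}\sqrt{\frac HT}\,\epsilon_i^{\alpha/2},\qquad \sqrt{\frac HT}\le\epsilon_i^{1+\alpha/2}.\tag{15}
$$
Define $\mathcal B_T=\min\{T\bar\epsilon^{\,1+\alpha},\sqrt{TH\bar\epsilon^{\,\alpha}}\}$. Selection epochs have $\epsilon_i<\bar\epsilon$, so (14) and (15) imply
$$
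T\epsilon_jm_j\le C(\mathcal B_T+1)\quad\text{for all }j\le J.\tag{16}
$$

If there is any selection epoch, then epoch $J$ is one, and so $\sqrt{H/T}\le\epsilon_J$. Also $\epsilon_J\ge1/n$. In all cases, (14) and (15) give $m_J\le2KC_2/C_{\mathcal T}+2Kn^{-5}$, which is at most $m_*$ for large $C_{\mathcal T}$.

By (12), the last half of the block samples arm $k$ with probability at least $1/K$ on $\mathcal Q_k\setminus E_J$. Proposition 3.1 with $N=T/4$ now gives (11) for the next block.

**Step 4: the regret.** Consider a round that samples from $\mathcal K_j$. By (12) and Assumption 2.5, the contexts outside $E_j$ contribute at most $C\epsilon_j^{1+\alpha}$. For $x\in E_i\setminus E_{i-1}$ with $i\le j$, we have $\mathcal K_j(x)\subseteq\mathcal K_{i-1}(x)$, so the loss at $x$ is at most $9\Lambda\epsilon_i$. By (16), all such contexts together cost at most $C\ell(\mathcal B_T+1)$ in the block.

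The $N_j$ grow geometrically, so the maximality of $J$ gives $N_{J+1}\ge cT$. Hence, for $1\le j\le J+1$, the set $\mathcal K_{j-1}$ is used in at most $C(N_j\wedge T)$ rounds. For every $\epsilon\le1$,
$$
\min\{T,\epsilon^{-2-1/\beta}\}\,\epsilon^{1+\alpha}\le T^{1-\frac{(1+\alpha)\beta}{2\beta+1}}\vee1 .
$$
Treating the two terms of (6) separately, we obtain
$$
(N_j\wedge T)\,\epsilon_{j-1}^{1+\alpha}\le C\ell(\mathcal R_n\vee1)+C\mathcal B_T.
$$
The block therefore costs at most $C\ell^2(\mathcal R_n\vee1)+C\ell\,\mathcal B_T$.

Since $H\ell\le T\le2n$ and $\gamma\le1$,
$$
\mathcal B_T\le CT\Big(\frac{H\ell}T\Big)^{\max\{\frac{(1+\alpha)b}2,\frac{2+\alpha b}4\}}\le CT\Big(\frac{H\ell}T\Big)^\gamma\le C\ell^2n\Big(\frac Dn\Big)^\gamma.
$$
The first block costs at most $C\ell^2D$, and $1\le D\le n(D/n)^\gamma$. Summing over the blocks proves the theorem.

For Remark 1 there are no selection epochs, and Step 4 holds with $T\bar\epsilon^{\,1+\alpha}$ in place of $\mathcal B_T$. When $(2+\alpha)b\ge2$, this quantity obeys the same bound. ∎

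### A.5. A common family of hard instances

It is enough to treat $K=2$, because further arms can be copies of arm 2.

*Responses.* Let $\mathsf a(u)=\tanh(u)/200$. Given a link with $|f-\frac12|\le\frac1{200}$, put $\mathsf c(u)=\frac{10}3\big(f(u)-\frac12-\mathsf a(u)\big)$. At index value $u$, let $Y$ take the values $0,\ 0.3,\ 0.4,\ 0.8,\ 1$ with respective probabilities
$$
\tfrac15-\mathsf a,\qquad\tfrac15+\mathsf c,\qquad\tfrac15-2\mathsf c,\qquad\tfrac15+\mathsf c,\qquad\tfrac15+\mathsf a .
$$
All five probabilities are at least $1/10$, and the mean is $f(u)$.

The three middle probabilities are symmetric, so pairs of middle values contribute nothing to the concordance. A direct calculation gives
$$
\psi(u,u')=\tfrac45\big(\mathsf a(u)-\mathsf a(u')\big),\tag{17}
$$
whatever the link. The $\chi^2$ bound on the Kullback–Leibler divergence shows that the laws for $(f,u)$ and $(\tilde f,\tilde u)$ satisfy
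$$
\mathrm{KL}\le C\big[(u-\tilde u)^2+(f(u)-\tilde f(\tilde u))^2\big].\tag{18}
$$

*Contexts.* Write $X=(X_{[1]},X_{[2]},Z)$ with $Z\in\mathbb R^{d-2}$, and take $v_1=(1,0,\theta)$ and $v_2=(1,1,0)$. Let $W\subseteq[0,1]$ be a finite union of closed intervals, and let $\nu$ be a law on $\mathbb R^{d-2}$. A context has one of two types, each with probability $1/2$:

- Type I: $X_{[2]}=0$, $Z\sim\nu$, and independently $X_{[1]}$ is uniform on $[-8,-4]\cup W\cup[4,5]$.
- Type II: $X_{[2]}=-20$, $Z=0$, and $X_{[1]}$ is uniform on $[-9,6]\cup[20,25]$.

The *contested set* is $\mathcal C=\{X_{[2]}=0,\ X_{[1]}\in W\}$. Writing $|W|=\mathsf{Leb}(W)$, we have $|W|/12\le P_X(\mathcal C)\le|W|/10$.

*Links.* Let $f_k=\frac12+f_k^0+\varphi_k$, where the $f_k^0$ are smooth monotone functions with the following values:

- $f_1^0=0$ on $(-\infty,6]$ and $f_1^0=-3\kappa$ on $[20,\infty)$;
- $f_2^0=-3\kappa$ on $(-\infty,-4]$, $f_2^0=0$ on $[-3,3]$, and $f_2^0=3\kappa$ on $[4,\infty)$.

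Fix $\kappa\le1/600$ so small that both meet the smoothness requirements of $\mathcal H(\beta,L/2)$. The perturbations $\varphi_k$ must meet the same requirements, vanish outside $[-3,3]$, and be bounded by $\kappa$. In each construction below, this holds once a constant $c_\varphi$ is small. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-2,2]$ and zero outside $[-3,3]$.

**Lemma A.1.** *Let $\|\theta\|_2\le1$ and $\|\theta\|_0\le s-1$. Suppose that $\nu$ is centered and sub-Gaussian with an absolute constant, that its covariance is at least $I/2$, and that $|\theta^\top z|\le1$ on its support. Then Assumptions 2.1–2.4 hold with constants depending only on $\beta$ and $L$. Outside $\mathcal C$ we have $|g_1-g_2|\ge2\kappa$, and on $\mathcal C$,*
$$
g_1-g_2=\varphi_1(X_{[1]}+\theta^\top Z)-\varphi_2(X_{[1]}).\tag{19}
$$

*Proof.* Formula (19) is immediate. Arm 1 wins by at least $2\kappa$ on type I contexts with $X_{[1]}\in[-8,-4]$ and on type II contexts with $X_{[1]}\in[-9,6]$. Arm 2 wins by at least $2\kappa$ on the other uncontested contexts.

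The supports of $v_1^\top X$ and $v_2^\top X$ are $[-9,6]\cup[20,25]$ and $[-29,-14]\cup[-8,-4]\cup[0,5]$. Both densities lie in $[1/40,1/5]$ there, and the conditional density of $X_{[1]}$ is at most $1/5$. This gives Assumption 2.2. Formula (17) gives Assumption 2.1 and the concordance bound in Assumption 2.3.

For $\delta\le\kappa$, we have $v_1\circ\mathcal Q_1(\delta)=[-9,6]$ and $v_2\circ\mathcal Q_2(\delta)=[0,5]$. Type II contexts alone give a conditional density of at least $1/40$ on these intervals. Moreover $\mathbb P(\mathcal Q_k\mid\widetilde X)\ge1/6$, and hence $\mathbb P(\mathcal Q_k\mid\widetilde X,Y^{(k)})\ge1/60$. This gives Assumption 2.4 with $\delta_1=\kappa$, $c_0=1/2$ and $c_{\mathsf m}=1$.

Given any value of $\widetilde X$, the contexts in $\mathcal Q_1$ contribute at least $1/20$ to the density of $v_1^\top X$ on $[-7,-5]$. The same holds for $\mathcal Q_2$ and $v_2^\top X$ on $[4,5]$. Finally, $\mathrm{Cov}(\widetilde X)\succeq I/4$. The law of $\widetilde X$ given $\mathcal Q_k$ dominates one sixth of its marginal law, so its covariance is at least $I/24$. This completes Assumption 2.3. ∎

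It remains in each construction to check the margin condition on $\mathcal C$. We also need a packing.

**Lemma A.2.** *For $d\ge3$ and $0<\eta<1$, there is a set $\Theta$ of $(s-1)$-sparse unit vectors in $\mathbb R^{d-2}$ with pairwise inner products at most $\eta$ and $\log|\Theta|\ge c\eta^2D$.*

*Proof.* Take $m=(s-1)\wedge(d-2)$ disjoint groups of $B=\lfloor(d-2)/m\rfloor$ coordinates, where the brackets here denote the usual integer part. Then $m\log(eB)\ge cD$. Consider the vectors with exactly one nonzero entry in each group, equal to $\pm m^{-1/2}$.

Fix one such vector $\vartheta'$ and draw $\vartheta$ uniformly. Then $m\vartheta^\top\vartheta'$ is a sum of $m$ independent variables with moment generating function $1+(\cosh\lambda-1)/B$. For $\lambda=\eta\log(eB)/4$, we have $(\cosh\lambda-1)/B\le\lambda^2e^\lambda/(2B)\le\lambda\eta/2$. Therefore
$$
\mathbb P(\vartheta^\top\vartheta'>\eta)\le\exp\{-m\eta^2\log(eB)/8\}.
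$$
Greedy selection gives the claim. ∎

### A.6. Proof of Theorem 5.2

**Part (a).** Take $\theta=0$, $\varphi_2=0$ and $\nu$ uniform on $\{\pm1\}^{d-2}$. Put
$$
h=n^{-1/(2\beta+1)},\qquad\epsilon=c_\varphi h^\beta,\qquad m=\lceil h^{\alpha\beta-1}/8\rceil,\qquad u_j=7h(j-1).
$$
Let $W$ consist of $m$ intervals of equal length, with left endpoints $u_1,\dots,u_m$ and total length $h^{\alpha\beta}/8$. Each interval has length at most $h$, and $W\subseteq[0,1]$. For $\sigma\in\{\pm1\}^m$, let
$$
\varphi_1(u)=\epsilon\sum_{j\le m}\sigma_j\chi\big((u-u_j)/h\big).
$$
The gap on $\mathcal C$ is exactly $\epsilon$, and $P_X(\mathcal C)\le C\epsilon^\alpha$. So Assumption 2.5 holds.

By (18), flipping one sign changes the law of the whole history by a divergence of at most $Cnh\epsilon^2=Cc_\varphi^2\le1/2$. By Pinsker's inequality, the two laws are within $1/2$ in total variation.

A new context is independent of the past. When it is contested and lies in the $j$-th interval, the probabilities of choosing the wrong arm under $\sigma_j=1$ and $\sigma_j=-1$ therefore sum to at least $1/2$. Averaging over $\sigma$ gives regret at least $nP_X(\mathcal C)\epsilon/4\ge c\mathcal R_n$.

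**Part (b).** Consider first the two instances with $\theta=0$, $W=[0,1]$, $\varphi_2=0$ and $\varphi_1=\pm c_\varphi\chi$. They force constant regret in the first round. Together with part (a), this covers bounded $D$. We may therefore assume that $D$ is large.

Take $\Theta$ from Lemma A.2 with $\eta=1/2$. Let $\varphi_1(u)=\varphi_2(u)=c_\varphi u\chi(u)$. For $\vartheta\in\Theta$, put $\theta=\rho\vartheta$ and $G=\vartheta^\top Z$. By (19), $g_1-g_2=c_\varphi\rho G$ on $\mathcal C$. We use the first $T$ rounds, with the following choices.

- If $\alpha\le1$, let $T=n$, $\rho=c\sqrt{D/n}\le1/2$ and $W=[0,\rho^\alpha]$. Let $\nu$ be $N(0,I)$ conditioned on $|G|\le1/\rho$. The margin probability on $\mathcal C$ is at most $C\rho^\alpha\min\{1,\delta/\rho\}\le C\delta^\alpha$.
- If $\alpha>1$, let $T=\lceil cD\rceil$, $\rho=1/2$ and $W=[0,1]$. Let $\nu$ be $N(0,I)$ conditioned on $1\le|G|\le2$. All gaps are bounded below by a constant.

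In both cases the instance belongs to $\mathcal P$.

Use as a reference the law with $\theta=0$ and $\nu=N(0,I)$. The divergence from it is at most $C\rho^2$ per round. For the context, this follows by taking minus the logarithm of the conditioning probability. For the reward, it follows from (18). If $c$ is small, the total divergence is at most $\frac14\log|\Theta|$. By Fano's inequality, every estimator of a uniformly drawn $\vartheta$ errs with probability at least $1/2$.

Let $r_\vartheta$ be the one-round regret, under instance $\vartheta$, of the decision rule used in a given round. For $\vartheta\ne\vartheta'$, the event
$$
\{\vartheta^\top Z\in[1,2],\ \vartheta'^\top Z\in[-2,-1]\}
$$
has Gaussian probability at least $c$, since $\vartheta^\top\vartheta'\le1/2$. On this event, both conditioned laws dominate the Gaussian law. The two instances also have opposite optimal arms on its intersection with $\mathcal C$, with gaps of at least $c_\varphi\rho$. Hence $r_\vartheta+r_{\vartheta'}\ge c|W|\rho$.

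Apply Fano's bound to the estimator $\arg\min_\vartheta r_\vartheta$. Each of the $T$ rounds has average regret at least $c|W|\rho$. The total is at least $cn(D/n)^{(1+\alpha)/2}$ in the first case and $cD$ in the second. ∎

### A.7. Proof of Theorem 5.3

**Step 1: parameters.** If $\alpha\beta\le1$, take $\Theta$ from Lemma A.2 with $\eta=\ell^{-2}$. If $\alpha\beta>1$, let $\Theta$ consist of coordinate vectors. After discarding some vectors, $D_0:=\log|\Theta|$ satisfies $cD_*/\ell^4\le D_0\le D_*/\ell^4$. In particular, $c\ell^3\le D_0\le n/\ell^4$.

For a small constant $c_\rho\le1$, put
$$
\rho=c_\rho\sqrt{D_0/n},\qquad h=\rho/\sqrt\ell,\qquad\epsilon=c_\varphi h^\beta,\qquad m=\Big\lceil\frac{h^{\alpha\beta-1}}{20\ell}\Big\rceil,\qquad u_j=10h\ell(j-1).
$$
Let $W\subseteq[0,1]$ consist of $m$ intervals of equal length, with left endpoints $u_j$ and total length $h^{\alpha\beta}/(20\ell)$. Each interval has length at most $h$.

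There is an absolute constant $c_*\in(0,1]$ such that a standard normal variable $G$ satisfies
$$
\mathbb P\big(3\le(G-\zeta)\sqrt\ell\le4\big)\ge c_*e^{-\zeta^2/2}/\sqrt\ell\qquad\text{for }0\le\zeta\le\sqrt{2\ell}.\tag{20}
$$
Put $n_*=c_*nP_X(\mathcal C)/\sqrt\ell$. We will show that
$$
\mathsf{Reg}^*\ge c\min\{\sqrt{n_*D_0},\ n_*\epsilon\}.\tag{21}
$$
Up to powers of $\ell$, the two terms are $n(D_*/n)^{(2+\alpha\beta)/4}$ and $n(D_*/n)^{(1+\alpha)\beta/2}$. Together with the bound $\mathsf{Reg}^*\ge cD\ge cD_*$ from Theorem 5.2(b), this proves the theorem.

That same bound gives (21) when $n_*\le CD_0$. So assume that $n_*/D_0$ exceeds a large constant. Let $p_0=e^{-4}/8$, and let $M$ be the integer part of $\min\{c_\rho D_0/\epsilon^2,\ n_*p_0^2/4\}$. Define
$$
p=2\sqrt{M/n_*},\qquad\zeta=\sqrt{2\log(1/p)}.
$$
Then $M\ge D_0$, $1/n\le p\le p_0$ and $3\le\zeta\le\sqrt{2\ell}$. Since $\epsilon M/p=\epsilon\sqrt{Mn_*}/2$, it suffices to prove a regret lower bound of $c\epsilon M/p$.

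**Step 2: the instances.** Define a $\beta$-Hölder function $\omega$, symmetric about $4$, by
$$
\omega(z)=\begin{cases}0,&z\le1,\\ 1+\mathrm{sgn}(z-2)|z-2|^\beta,&1\le z\le3,\\ 2,&3\le z\le4.\end{cases}
$$
Let
$$
\varphi_1(u)=\epsilon\sum_{j\le m}\omega\big((u-u_j-\rho\zeta)/h\big),\qquad\varphi_2=\epsilon\chi.
$$

If $\alpha\beta\le1$, take $\nu=N(0,I)$. If $\alpha\beta>1$, let $\nu$ have independent coordinates, equal to $\pm(\zeta+3/\sqrt\ell)$ with probability $p$ each and to $\pm1$ with probability $\frac12-p$ each. This law is sub-Gaussian with an absolute constant, because $p\le C\exp\{-(\zeta+3/\sqrt\ell)^2/2\}$. Its coordinates also satisfy (20) at our value of $\zeta$.

Let $\mathbb P_\vartheta$ be the law of the history when $\theta=\rho\vartheta$, and let $\mathbb P_0$ be its law when $\theta=0$. The links and the law of the contexts are the same under all of these measures.

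Write $G=\vartheta^\top Z$, and suppose that $|G|\le4\sqrt\ell$, so that $|\rho G|\le1$. A contested context has $X_{[1]}=u_j+hy$ for some $j$ and some $y\in[0,1]$. It can reach only the $j$-th bump, so (19) gives
$$
g_1-g_2=\epsilon\big[\omega\big(y+(G-\zeta)\sqrt\ell\big)-1\big]=\begin{cases}-\epsilon,&G\le\zeta,\\ +\epsilon,&3\le(G-\zeta)\sqrt\ell\le4.\end{cases}\tag{22}
$$

We now check the margin condition. For $\delta\ge\epsilon$, it follows from $P_X(\mathcal C)\le C\epsilon^\alpha$. If $\alpha\beta>1$, every contested gap equals $\epsilon$, so nothing more is needed.

If $\alpha\beta\le1$ and $\delta<\epsilon$, condition on $Z$. Each shifted interval of $W$ meets at most one bump. On a bump, the set where $|\varphi_1-\epsilon|\le\delta$ has length $4h(\delta/\epsilon)^{1/\beta}$. Since $mh\le2h^{\alpha\beta}$ and $1/\beta\ge\alpha$, the margin probability is at most $C\epsilon^\alpha(\delta/\epsilon)^{1/\beta}\le C\delta^\alpha$.

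Thus, by Lemma A.1, each instance belongs to $\mathcal P$ once $\nu$ is conditioned on $|G|\le4\sqrt\ell$. This conditioning changes the regret by at most $2n^{-6}$, which is negligible. We may therefore work with $\mathbb P_\vartheta$. If a compact support is wanted, the Gaussian component orthogonal to $\vartheta$ can likewise be truncated to a large ball, here and in Section A.6.

**Step 3: a policy can find only a few halfspaces cheaply.** Call round $t$ a *probe* if $X_t\in\mathcal C$ and $\pi_t=1$. A probe is a *$\vartheta$-hit* if $\vartheta^\top Z_t>\zeta$. Let $N_\vartheta(t)$ count the $\vartheta$-hits up to time $t$. With $\lambda=D_0/(2M)\le1/2$, define
$$
\Phi_t=\sum_{\vartheta\in\Theta}e^{\lambda(N_\vartheta(t)\wedge M)},\qquad\varpi_t(\vartheta)=e^{\lambda(N_\vartheta(t-1)\wedge M)}/\Phi_{t-1}.
$$
The distribution $\varpi_t$ is determined before round $t$, and its atoms are at most $e^{-D_0/2}$. Call round $t$ *atypical* if $\varpi_t\{\vartheta:\vartheta^\top Z_t>\zeta\}>e^4p$.

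We claim that under each of our measures,
$$
\mathbb P(\text{round }t\text{ is atypical})\le2n^{-2}.\tag{23}
$$
Type II rounds are never atypical. For a type I round, condition on the past, put $r=\lceil2\ell\rceil$, and draw $\vartheta_1,\dots,\vartheta_r$ independently from $\varpi_t$. Two draws coincide with probability at most $r^2e^{-D_0/2}\le p^r$, because $D_0\ge c\ell^3$ and $p\ge1/n$.

For distinct draws in the Gaussian case, $\|\sum_i\vartheta_i\|_2^2\le r(1+r\ell^{-2})$. Therefore
$$
\nu\big(\vartheta_i^\top Z>\zeta\text{ for all }i\le r\big)\le\exp\Big\{-\frac{r\zeta^2}{2(1+r\ell^{-2})}\Big\}\le(e^3p)^r.
$$
In the coordinate case, this probability equals $p^r$. So the $r$-th moment of $\varpi_t\{\vartheta:\vartheta^\top Z_t>\zeta\}$ is at most $2(e^3p)^r$. Markov's inequality gives (23).

Let $\tau_\vartheta$ be the time of the $M$-th $\vartheta$-hit, or $n$ if there is none. Put $\bar N=M/(4e^4p)\ge2M$. Let $\mathcal E_\vartheta$ be the event that, up to time $\tau_\vartheta$, there are $M$ hits for $\vartheta$, at most $\bar N$ probes, and no atypical round. This event is determined by the history up to $\tau_\vartheta$.

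Fix a history on which some $\mathcal E_\vartheta$ holds, and let $t^*$ be the largest $\tau_\vartheta$ among such $\vartheta$. Only probes change $\Phi$. Each probe up to $t^*$ multiplies it by at most $1+(e^\lambda-1)e^4p\le\exp(2\lambda e^4p)$. Hence
$$
\#\{\vartheta:\mathcal E_\vartheta\text{ holds}\}\;e^{D_0/2}\le\Phi_{t^*}\le|\Theta|\exp(2\lambda e^4p\bar N)=|\Theta|\,e^{D_0/4}.
$$
On every history, then, at most a fraction $e^{-D_0/4}$ of the events $\mathcal E_\vartheta$ hold. We can therefore fix $\vartheta$ with $\mathbb P_0(\mathcal E_\vartheta)\le e^{-D_0/4}$.

**Step 4: change of measure.** Compare $\mathbb P_\vartheta$ and $\mathbb P_0$ on the history up to $\tau_\vartheta$. When $|G|\le4\sqrt\ell$, the mean of the observed reward differs between them only at a $\vartheta$-hit, and there by at most $2\epsilon$. At most $M$ hits occur before stopping. By (18) and the chain rule, the divergence of the stopped $\mathbb P_\vartheta$ from the stopped $\mathbb P_0$ is at most
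$$
C(n\rho^2+M\epsilon^2+1)\le D_0/10,
$$
provided that $c_\rho$ is small. The data-processing inequality gives
$$
\mathbb P_\vartheta(\mathcal E_\vartheta)\le\frac{D_0/10+\log2}{D_0/4}\le\frac12.
$$

**Step 5: the regret.** Call a round *favorable* if $X_t\in\mathcal C$ and $3\le(\vartheta^\top Z_t-\zeta)\sqrt\ell\le4$. By (20), the number of favorable rounds is binomial with mean at least $n_*p=4M/p$. By Step 4, (23) and Chernoff's bound, the following hold together with $\mathbb P_\vartheta$-probability at least $1/4$:

- $\mathcal E_\vartheta$ fails and no round is atypical;
- $|\vartheta^\top Z_t|\le4\sqrt\ell$ for all $t$;
- at least $2M/p$ rounds are favorable.

On this event there are two possibilities. If fewer than $M$ hits occur, then arm 2 is pulled in at least $2M/p-M\ge M/p$ favorable rounds. Otherwise more than $\bar N$ probes occur by time $\tau_\vartheta$, and at least $\bar N-M\ge\bar N/2$ of them are not hits.

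By (22), each of these rounds costs $\epsilon$. The regret is therefore at least $c\epsilon M/p$, which proves (21). ∎
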